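# The sweep complexity of proximal alternating direction schemes for convex feasibility: a sharp threshold for deterministic corrections

Claude

*Autonomous unpublished manuscript*

**Abstract**

An iteration of the proximal alternating direction-based contraction methods of He, Peng and Wang consists of a Gauss–Seidel sweep over $m$ blocks and a correction. For all four of their sweeps, the requirement on the proximal parameters contains a factor $1/2$. We ask whether a better correction could move this factor. We study the convex feasibility problem for $m\ge3$ sets that meet in the unit ball, in its cyclic formulation with a scalar penalty. With equal proximal parameters, the four requirements reduce to $q<1$ for a single number $q$. The correction may be any deterministic rule, with unlimited memory, that sees the sets only through the sweeps, and the worst case is taken over all dimensions. If $q\le1$, then $\Theta(1/\epsilon)$ sweeps are necessary and sufficient to reduce the mean distance to the sets to $\epsilon\le1/96$, whatever $m$ is. For fixed $q>1$ the number is $m/\epsilon$ up to a logarithmic factor, and its exact order is $m/\ln m$ when $\epsilon$ is also fixed. For fixed $\epsilon$ it stays bounded as $m\to\infty$ if and only if $q\le1+O(1/m)$. The hard instances are systems of linear inequalities. For a second constraint matrix, the lower bound survives any reordering of the blocks.

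**Keywords:** alternating direction method, contraction method, proximal parameter, convex feasibility, lower complexity bound

## 1 Introduction

A convex program whose $m$ blocks of variables are coupled only by linear equations can be written as

$$\min\Big\{\sum_{i=1}^m\theta_i(x_i)\ \Big|\ \sum_{i=1}^mA_ix_i=b,\ \ x_i\in\mathcal X_i,\ i=1,\dots,m\Big\}.\tag{1.1}$$

For a positive definite penalty matrix $H$, its augmented Lagrangian is
$$\mathcal L_A(x,\lambda)=\sum_i\theta_i(x_i)-\lambda^T(Ax-b)+\tfrac12\|Ax-b\|_H^2,$$
where $A=(A_1,\dots,A_m)$. From $w^k=(x^k,\lambda^k)$, the proximal alternating direction scheme of He, Peng and Wang [5] computes a trial point $\tilde w^k$ by

$$\begin{cases}\tilde x_i^k=\arg\min\big\{\mathcal L_A(\tilde x_1^k,\dots,\tilde x_{i-1}^k,x_i,x_{i+1}^k,\dots,x_m^k,\lambda^k)+\frac{r_i}2\|x_i-x_i^k\|^2\ \big|\ x_i\in\mathcal X_i\big\},\quad i=1,\dots,m,\\[2pt] \tilde\lambda^k=\lambda^k-H(A\tilde x^k-b).\end{cases}\tag{1.2}$$

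Their versions A, B and C of the scheme linearize the penalty term, the function $\theta_i$, and both, respectively. We call one execution of any of the four schemes a *sweep*.

For $m\ge3$ the iteration $w^{k+1}=\tilde w^k$ can diverge [1]. Like the methods of [6, 7], the proximal alternating direction-based contraction (PADBC) methods of [5] therefore follow each sweep with a correction. They converge if, for some $\nu>0$,

$$r_i\|x_i^k-\tilde x_i^k\|^2\ \ge\ \nu\|x_i^k-\tilde x_i^k\|^2\mp\tfrac12\|A_i(x_i^k-\tilde x_i^k)\|_H^2 .\tag{1.3}$$

The sign is minus for (1.2) and version B, and plus for versions A and C. Versions B and C carry one more term, which vanishes when $\theta_i=0$.

The factor $1/2$ in (1.3) does not depend on $m$. It comes from the analysis of a particular correction, and the subproblems remain well posed beyond it. One may therefore hope that another metric, an extrapolation, or a correction using all past sweeps would allow smaller $r_i$. The negative results known to us are of two kinds, and neither decides this question.

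- For a *fixed recursion*, sharp parameter bounds are proved by divergent examples. This is so for the bound $\omega<2$ in successive over-relaxation (SOR) [9], the factor $3/4$ in linearized two-block ADMM [4], and the factor $1/2$ in a three-block splitting method [8]. The dimension-dependent slowdown of cyclic coordinate descent [11] also concerns a fixed recursion. Such examples do not restrict other uses of the same sweep.

- For *arbitrary algorithms*, there are oracle lower bounds in the tradition of [10]. Woodworth and Srebro [12] show that deterministic methods need $\Omega(m/\epsilon)$ proximal evaluations to minimize an average of $m$ Lipschitz convex functions. This amounts to $\Omega(1/\epsilon)$ sweeps, regardless of the proximal parameters.

In this paper we prove a bound for arbitrary deterministic algorithms that does depend on the proximal parameters, and that changes order exactly at the factor $1/2$. We use the feasibility problem

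$$\text{find } z\in Z_1\cap\dots\cap Z_m,\qquad m\ge3,\tag{1.4}$$

where the $Z_i\subseteq\Re^d$ are closed convex sets with a common point $z^*$, $\|z^*\|\le1$. The error of a point $z$ is
$$E(z)=\frac1m\sum_{i=1}^m\operatorname{dist}(z,Z_i).$$
As proposed in [5, Section 1], we put (1.4) in the form (1.1) by means of the cyclic model

$$\theta_i=0,\qquad\mathcal X_i=Z_i,\qquad x_i-x_{i+1}=0\quad(i=1,\dots,m;\ x_{m+1}=x_1).\tag{1.5}$$

Take $H=\beta I$ and $r_i=r$. Then the four schemes coincide and are governed by one number $q>0$. It equals $\beta/(2\beta+r)$ for (1.2) and version B, and $\beta/r$ for versions A and C. In each case (1.3) says that $q<1$.

Let $N(m,q,\epsilon)$ be the least number of sweeps with which a deterministic correction can guarantee $E(z)\le\epsilon$ in every dimension, and put

$$\mu=m\max\{0,\ln q\}.\tag{1.6}$$

We prove that, for $0<\epsilon\le1/96$ and absolute constants $c,C>0$,

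$$\frac c\epsilon\min\Big\{m,\ 1+\frac{\mu}{\ln((2+\mu)/\epsilon)}\Big\}\ \le\ N(m,q,\epsilon)\ \le\ \frac C\epsilon\min\Big\{m,\ 1+\mu,\ \frac1\epsilon\Big(1+\frac\mu{\ln(2+\mu)}\Big)\Big\}.\tag{1.7}$$

On this model, then, a suitable correction permits $\nu=0$ in (1.3), and even $\nu=-O(\beta/m)$, at a cost independent of $m$. If the factor $1/2$ is relaxed by any fixed amount, every such correction loses a factor $m$, up to a logarithm.

Here a correction may use unlimited memory and computation, but it has no access to the sets except through the sweeps. This includes the first updating form of [5] with any metric and step size, Gaussian back substitution [7], and averaging, anchoring or bundle techniques built on the trial points. It excludes the second updating form of [5], which projects onto all the sets again. Our lower bound does allow additional projections, and counts them separately.

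Section 2 reduces the four schemes to one recursion and records a contraction lemma. Section 3 proves the lower bound. Sections 4 and 5 construct the two corrections that give the upper bound in (1.7). Section 6 deals with sweeps whose order may change, and Section 7 summarizes the results.

## 2 Preliminaries

### 2.1 The four schemes on the cyclic model

In the model (1.5) we have $b=0$ and $A_i^TA_i=2I$. Moreover, $A_i^TA_j=-I$ for cyclic neighbors $i,j$, and $A_i^TA_j=0$ for all other $j\ne i$. Let $H=\beta I$. The objective of the $i$-th subproblem is a quadratic with Hessian $\rho_iI$, where $\rho_i=2\beta+r_i$ for (1.2) and version B, and $\rho_i=r_i$ for versions A and C.

We assume $\rho_i>0$ and set $q_i=\beta/\rho_i$. Requirement (1.3) becomes $\rho_i\ge\beta+\nu$. The four objectives have the same gradient at $x_i^k$. Dropping the index $k$, we get in all cases

$$\tilde x_i=P_{Z_i}\Big(x_i+\rho_i^{-1}A_i^T\lambda-q_iA_i^T\big(\textstyle\sum_{j<i}A_j\tilde x_j+\sum_{j\ge i}A_jx_j\big)\Big),\tag{2.1}$$

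where $P_Q$ is the Euclidean projection onto $Q$. This is projected SOR with relaxation factor $2q_i$.

**Lemma 2.1.** *On the model (1.5), a sweep has the form*

$$\tilde x_1=P_{Z_1}(u_1),\qquad\tilde x_i=P_{Z_i}(u_i+q_i\tilde x_{i-1})\ \ (1<i<m),\qquad\tilde x_m=P_{Z_m}\big(u_m+q_m(\tilde x_{m-1}+\tilde x_1)\big),\tag{2.2}$$

*where $u=(u_1,\dots,u_m)$ depends only on $(x,\lambda)$ and the parameters. If all $\rho_i$ are equal, every $u\in(\Re^d)^m$ arises from some $(x,\lambda)$.*

**Proof.** Collect in $u_i$ the terms of (2.1) that contain no $\tilde x_j$. This gives (2.2). Now let $\rho_i=\rho$ and $q_i=q$, and take $x_1=\dots=x_{m-1}=0$. Then $x_m$ enters $u_1,u_{m-1},u_m$ with coefficients $q,q,1-2q$, whose sum is $1$. Hence $x_m$ can be chosen to give $\sum_iu_i$ any value. The vector $\rho^{-1}A^T\lambda$ ranges over all $m$-tuples with sum zero, and supplies the rest. □

### 2.2 Projections and sweep complexity

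For a nonempty closed convex set $Q$, the mapping $P_Q$ is nonexpansive and

$$(v-P_Q(v))^T(P_Q(v)-x)\ge0,\qquad\forall\,x\in Q.\tag{2.3}$$

We use three further elementary facts.

**(P1)** If $Z\subseteq Q$ is closed and convex and $P_Q(v)\in Z$, then $P_Z(v)=P_Q(v)$.

**(P2)** If $Q+g\subseteq Q$, then $g^TP_Q(v)\ge g^Tv$. This is (2.3) with $x=P_Q(v)+g$.

**(P3)** If $Q$ is a polyhedron, then $v-P_Q(v)$ is a nonnegative combination of the normals of the active inequalities. Consequently, the projection of $v$ onto a nonempty set $Q\cap\{x\mid c^Tx\le\gamma\}$ equals $P_Q(v-\zeta c)$ for some $\zeta\ge0$.

**Definition 2.2.** A *sweep method* is a deterministic procedure that knows $m$ and $d$, chooses the starting point of each sweep as an arbitrary function of the earlier trial points, and finally outputs a point $z\in\Re^d$ in the same way. The number $N(m,q,\epsilon)$ is the least $T$ such that, for every $d$, some sweep method with all $q_i=q$ and at most $T$ sweeps achieves $E(z)\le\epsilon$ on every instance of (1.4).

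The vector $\tilde\lambda$ carries no information beyond $\tilde x$. By Lemma 2.1, we may therefore say that a sweep method submits $u$ and receives the $\tilde x$ of (2.2).

### 2.3 A contraction framework for the feasibility problem

The following is a constant-step, averaged form of the contraction argument of [5], for iterates with $x_1=\dots=x_m=z$. In this form it is essentially the projective splitting of Eckstein and Svaiter [2], who also admit Gauss–Seidel coupling. We give the proof because we need the constants.

**The framework.** Let $\kappa>0$. For given $z\in\Re^d$ and $y\in(\Re^d)^m$ with $\sum_iy_i=0$, find $\tilde x_i\in Z_i$ and $h_i\in\Re^d$ such that, with $\Delta_i=z-\tilde x_i$,

$$(y_i+h_i)^T(\tilde x_i-z^*)\ge0,\qquad i=1,\dots,m,\tag{2.4a}$$

$$\textstyle\sum_i\Delta_i^Th_i\ge\kappa\|\Delta\|^2,\tag{2.4b}$$

$$\textstyle\|\sum_ih_i\|\le3\sqrt m\,\|\Delta\|.\tag{2.4c}$$

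Let $\Pi$ be the orthogonal projector onto the tuples with sum zero. Start from $z^0=0$, $y^0=0$ and update

$$z^{k+1}=z^k-\frac\kappa{9m}\sum_ih_i^k,\qquad y^{k+1}=y^k-\kappa\,\Pi\tilde x^k.\tag{2.5}$$

**Lemma 2.3.** *Let $\bar x=\frac1K\sum_{k<K}\tilde x^k$ and $\bar z=\frac1m\sum_i\bar x_i$. Then $E(\bar z)\le3/(\kappa K)$.*

**Proof.** Fix $y$ with sum zero and put $V_k=\frac{9m}{2\kappa}\|z^k-z^*\|^2+\frac1{2\kappa}\|y^k-y\|^2$. By (2.5),

$$V_k-V_{k+1}=(z^k-z^*)^T\sum_ih_i^k+(y^k-y)^T\tilde x^k-\frac\kappa{18m}\Big\|\sum_ih_i^k\Big\|^2-\frac\kappa2\|\Pi\tilde x^k\|^2 .$$

Since $\sum_iy_i^k=0$, conditions (2.4a) and (2.4b) give

$$(z^k-z^*)^T\sum_ih_i^k\ \ge\ \sum_i(y_i^k+h_i^k)^T\Delta_i^k\ \ge\ -(y^k)^T\tilde x^k+\kappa\|\Delta^k\|^2 .$$

Each of the two subtracted squares is at most $\frac\kappa2\|\Delta^k\|^2$, by (2.4c) and $\Pi\tilde x^k=-\Pi\Delta^k$. Thus $V_k-V_{k+1}\ge-y^T\tilde x^k$, and summation yields
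$$-Ky^T\bar x\le\frac{9m+\|y\|^2}{2\kappa}.$$
The choice $y=-\kappa K\,\Pi\bar x$ gives $\|\Pi\bar x\|\le3\sqrt m/(\kappa K)$. Finally, $\bar x_i\in Z_i$ and $(\Pi\bar x)_i=\bar x_i-\bar z$, so $E(\bar z)\le\|\Pi\bar x\|/\sqrt m$. □

## 3 A lower bound for deterministic corrections

In this section the method has more freedom than in Definition 2.2. It performs $T\ge1$ sweeps (2.2), and before each of them it chooses $u$ and the numbers $q_i\ge q$ as it wishes. In particular, it may adapt $\beta$ and the $r_i$ and switch among the four schemes. Outside the sweeps it may also request a total of at most $J$ *single projections* $P_{Z_i}(v)$, with $i$ and $v$ of its choice.

Let $n\ge1$ be an integer, and define

$$L=m\ \text{ if }q\le1,\qquad L=\min\Big\{m,\Big\lceil\frac{3\ln(8nT)}{\ln q}\Big\rceil\Big\}\ \text{ if }q>1.\tag{3.1}$$

We assume

$$6(TL+J)<mn,\qquad d\ge(m+1)T+J+n+2.\tag{3.2}$$

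We build the sets while the method runs, as in the resisting oracles of [10]. From Woodworth and Srebro [12] we take the idea of a chain of hidden directions, each link of which is given to the blocks not examined in the current round. That idea alone yields only $\Omega(1/\epsilon)$ sweeps, because a sweep examines every block.

The new ingredient is a way to make most of these examinations useless. The first block that would give an informative answer adds to it a small component in an unknown direction. The sweep multiplies this component by at least $q$ at each later block. After $L$ blocks it is so large that a very slight tilt of the next link accommodates all the remaining answers.

Call the first $\lfloor m/2\rfloor$ blocks *guard blocks* and the other $M=\lceil m/2\rceil$ blocks *working blocks*. Put

$$m_0=\lfloor M/2\rfloor,\qquad a=\frac1{\sqrt{n+2}},\qquad\eta=\frac a{4nT}.$$

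For $m\ge3$ we have $m_0\ge m/6$, $M-m_0\ge m/4$ and $M\le2\lfloor m/2\rfloor$.

Each block keeps a polyhedron $Q_i$, initially $\Re^d$, to which inequalities are added. They are expressed in *directions* $e_0,\dots,e_n,g_1,\dots,g_T$, introduced one at a time. A new direction is a unit vector orthogonal to all earlier directions and to all vectors submitted so far. The submitted vectors are the $u_i$ of the past and current sweeps, the arguments of single projections, and the output once it is given. By (3.2) there is room for all these directions. By (P3), every answer lies in the span of the submitted vectors and the directions. Hence *a new direction is orthogonal to all earlier answers*.

The construction proceeds in rounds $j=1,\dots,n$. At the start of a round all working blocks are *unmarked*. In round $j$, when $t$ sweeps have been submitted, the *score* is the linear function

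$$s(x)=e_{j-1}^Tx-\eta\sum_{\tau\le t}g_\tau^Tx .$$

An inequality containing $s$ always refers to the score at the moment it is added.

**The construction.**

**Rule 1 (bounds).** At the start, introduce $e_0$ and give each guard block the inequality $e_0^Tx\ge a$. Whenever some $e_j$, $j\ge0$, is introduced, give each working block $e_j^Tx\le1$. When sweep $t$ is submitted, introduce $g_t$. Give each guard block $g_t^Tx\le1$ and each working block $g_t^Tx\ge0$.

**Rule 2 (single projections).** Answer a request $(i,v)$ by $P_{Q_i}(v)$. If $i$ is an unmarked working block, mark it.

**Rule 3 (sweeps).** In sweep $t$, treat the blocks in order. Let $v_i$ be the argument of the $i$-th projection in (2.2), and let $p=P_{Q_i}(v_i)$. If $i$ is an unmarked working block and $s(p)>t\eta$, mark it. If this is the first marking of sweep $t$, add to $Q_i$ the *cut*

$$s(x)\le(t-1)\eta+\sqrt T\,g_t^Tx\tag{3.3}$$

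and answer by the projection of $v_i$ onto the new $Q_i$. In all other cases answer $\tilde x_i=p$.

**Rule 4 (end of a round).** Round $j$ ends as soon as its $m_0$-th marked block has been answered, even in the middle of a sweep. Introduce $e_j$ and give each unmarked working block the $j$-th *link*

$$s(x)\le T\eta+e_j^Tx.\tag{3.4}$$

After the output, end the current round and all remaining rounds in the same way, regardless of the number of marks. Let $Z_i$ be the final $Q_i$.

The next two lemmas apply up to the end of round $n$. The proof of Theorem 3.3 shows that this moment comes after the output.

**Lemma 3.1.** *All the inequalities are satisfied by the unit vector*
$$z^*=a\sum_{j=0}^ne_j+\frac a{\sqrt T}\sum_{t=1}^Tg_t .$$
*Every answer of block $i$ is the projection of the corresponding argument onto $Z_i$.*

**Proof.** The bounds of Rule 1 hold at $z^*$. Every score satisfies $s(z^*)\le a=\sqrt T\,g_t^Tz^*=e_j^Tz^*$, so the cuts and links hold too. The same argument, with the sums restricted to the directions already introduced, shows that $Q_i$ is never empty.

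By (P1), it remains to check that an inequality added to $Q_i$ holds at all earlier answers of block $i$. The inequality $e_0^Tx\ge a$ precedes all answers. The other bounds of Rule 1 hold because a new direction is orthogonal to earlier answers.

Cuts and links are added only to working blocks that were unmarked up to that moment. Let $p'$ be an earlier answer of such a block, and let $j$ be the current round. There are two cases.

- The answer $p'$ was given in an earlier round. Then $e_{j-1}^Tp'=0$ and $g_\tau^Tp'\ge0$ for all $\tau$, so $s(p')\le0$.
- It was given in round $j$. Since the block stayed unmarked, $p'$ came from some sweep $t'$ and had score at most $t'\eta$. Later directions $g_\tau$ are orthogonal to $p'$, so still $s(p')\le t'\eta$.

For a cut in sweep $t$, we have $g_t^Tp'=0$ and, in the second case, $t'\le t-1$. For a link, we have $e_j^Tp'=0$ and $t'\le T$. Hence $p'$ satisfies (3.3) and (3.4), respectively. □

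**Lemma 3.2.** *At most $L$ markings occur in one sweep.*

**Proof.** Each block is visited once, so the assertion is clear if $L=m$. Otherwise $q>1$ and

$$q^L\ \ge\ (8nT)^3\ \ge\ 144\,n^2(n+2)\,T^{5/2}\ =\ 9\sqrt T/\eta^2.\tag{3.5}$$

Consider sweep $t$, write $g=g_t$, and let $i$ be the first block marked in it. Before this marking no round has ended during the sweep, so $g$ occurs only in the bounds of Rule 1. Each polyhedron is then the product of a polyhedron in $g^\perp$ and an interval of the $g$-axis containing $0$. All the vectors $u_1,\dots,u_m$ are orthogonal to $g$. By induction along the sweep, so are $\tilde x_1,\dots,\tilde x_{i-1}$, $v_i$ and $p=P_Q(v_i)$, where $Q$ denotes $Q_i$ before the cut.

Write the cut as $c^Tx\le(t-1)\eta$, where

$$c=e_{j-1}-\eta\sum_{\tau\le t}g_\tau-\sqrt T\,g,\qquad\|c\|\le3\sqrt T.$$

Then $c^Tp=s(p)>t\eta$. By (P3), $\tilde x_i=P_Q(v_i-\zeta c)$ with $\zeta\ge0$. Nonexpansiveness gives

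$$\eta<c^T(p-\tilde x_i)\le\zeta\|c\|^2\le9T\zeta .$$

Adding $g$ to a point preserves every bound, cut and link of a working block. Thus (P2) applies to these blocks throughout the sweep. In particular,

$$g^T\tilde x_i\ \ge\ g^T(v_i-\zeta c)\ \ge\ \zeta\sqrt T\ \ge\ \frac\eta{9\sqrt T}.\tag{3.6}$$

All blocks $l>i$ are working blocks. From (P2), (2.2) and $g^T\tilde x_1=0$ we obtain

$$g^T\tilde x_l\ \ge\ g^Tv_l\ \ge\ q\,g^T\tilde x_{l-1},\qquad l>i.\tag{3.7}$$

By (3.5)–(3.7), $g^T\tilde x_l\ge1/\eta$ for $l\ge i+L$. Such a block receives no cut in this sweep, so $\tilde x_l$ is the point tested in Rule 3. Whatever the current round, the bounds of Rule 1 give $s(\tilde x_l)\le1-\eta\,g^T\tilde x_l\le0$. Hence only the blocks $i,\dots,i+L-1$ can be marked. □

**Theorem 3.3.** *Suppose that (3.2) holds. For every deterministic method that uses $T$ sweeps (2.2) with all $q_i\ge q$ and at most $J$ single projections, there are polyhedra $Z_1,\dots,Z_m\subseteq\Re^d$ with a common point of norm $1$ on which its output $z$ satisfies*

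$$E(z)>\frac1{48(n+1)}.$$

**Proof.** By Lemma 3.2 there are at most $TL+J<mn/6\le nm_0$ markings. Therefore round $n$ ends after the output, and $e_n^Tz=0$. By Lemma 3.1, the method has the same run and the same output on the fixed sets $Z_i$.

All guard blocks have the same set $Z_1$, which is described by $e_0,g_1,\dots,g_T$ only. The point $z'=P_{Z_1}(z)$ thus satisfies $e_0^Tz'\ge a$, $g_t^Tz'\le1$ and $e_n^Tz'=0$. Put

$$\delta_j=\max\{0,\ (e_{j-1}-e_j)^Tz'-2T\eta\},\qquad j=1,\dots,n.$$

Telescoping gives

$$\sum_{j=1}^n\delta_j\ \ge\ a-2nT\eta=\frac a2.\tag{3.8}$$

Let $i$ be a working block, $p=P_{Z_i}(z')$ and $\xi=z'-p$. Then $g_t^Tp\le1+\|\xi\|$ for all $t$. If block $i$ holds the $j$-th link, (3.4) gives $(e_{j-1}-e_j)^Tp\le2T\eta+T\eta\|\xi\|$, and so

$$\delta_j\le|e_{j-1}^T\xi|+|e_j^T\xi|+T\eta\|\xi\|.$$

The $e_j$ are orthonormal and $nT\eta=a/4$. Hence the sum of $\delta_j$ over the links held by block $i$ is at most $3\sqrt n\,\|\xi\|=3\sqrt n\operatorname{dist}(z',Z_i)$.

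Each link is held by at least $M-m_0\ge m/4$ blocks. Summing over the working blocks and using (3.8), we get

$$\frac{ma}8\ \le\ 3\sqrt n\sum_{i\text{ working}}\operatorname{dist}(z',Z_i)\ \le\ 3\sqrt n\Big(\sum_{i\text{ working}}\operatorname{dist}(z,Z_i)+M\operatorname{dist}(z,Z_1)\Big)\ \le\ 6\sqrt n\,m\,E(z).$$

The last step uses $M\le2\lfloor m/2\rfloor$. Thus $E(z)\ge1/(48\sqrt{n(n+2)})>1/(48(n+1))$. □

**Corollary 3.4.** *Let $0<\epsilon\le1/96$. If methods as in Theorem 3.3 guarantee $E(z)\le\epsilon$ in every dimension, then $Tm+J\ge m/(864\epsilon)$. If moreover $q>1$, then*

$$T\Big(1+\frac{3\ln(T/\epsilon)}{\ln q}\Big)+J\ \ge\ \frac m{864\,\epsilon}.\tag{3.9}$$

**Proof.** Take $n=\lfloor1/(48\epsilon)\rfloor-1$. Then $n\ge1$, $n\ge1/(144\epsilon)$, $8n\le1/\epsilon$ and $1/(48(n+1))\ge\epsilon$. By Theorem 3.3 we must have $6(TL+J)\ge mn$. Now insert (3.1). □

For fixed $q>1$, a sweep costs $m$ projections but counts in (3.9) as only $O(\ln(T/\epsilon))$ of them.

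## 4 A weighted contraction method and its complexity

In this section and the next, all $q_i$ equal $q$. Beyond the threshold, the error measure function of [5] need not be positive. We restore positivity by weighting the blocks, which is possible because a normal vector to $Z_i$ may be multiplied by any positive number. The weights grow geometrically, so we use them on groups of limited length.

For an integer $\ell\ge1$, let $\{1\}$ be the first group, and divide $\{2,\dots,m\}$ into $\lceil(m-1)/\ell\rceil$ intervals of at most $\ell$ indices. On a group $I=\{i_0,\dots,i_1\}$ define the weights $\pi_i=\sum_{j=0}^{i_1-i}q^{2j}$.

**The group scheme.** For given $z$ and $y_i$, $i\in I$, compute

$$\tilde x_i=P_{Z_i}\big(z+y_i/\pi_i-q\Delta_{i-1}\big),\qquad\Delta_i=z-\tilde x_i,\qquad h_i=\pi_i(\Delta_i-q\Delta_{i-1}),\qquad i\in I,\tag{4.1}$$

where $\Delta_{i-1}$ is read as $0$ for $i=i_0$.

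When the groups are treated in order, (4.1) costs one sweep. Indeed, for the blocks before $I$, repeat the vectors $u_i$ of the previous sweep, so that their answers are known in advance. For $i\in I\setminus\{i_0\}$ put $u_i=z+y_i/\pi_i-qz$. For $i=i_0$ put $u_i=z+y_i/\pi_i-q\tilde x_{i-1}$, omitting the last term if $i=1$. If $m\in I$, subtract also the known vector $q\tilde x_1$ from $u_m$. For the blocks after $I$ put $u_i=0$ and ignore the answers.

**Lemma 4.1.** *The vectors generated by (4.1) satisfy (2.4a) for $i\in I$, and*

$$\sum_{i\in I}\Delta_i^Th_i\ge\frac12\sum_{i\in I}\|\Delta_i\|^2,\qquad\Big\|\sum_{i\in I}h_i\Big\|\le\max\{1,q\}^{2(\ell-1)}\sum_{i\in I}\|\Delta_i\|.\tag{4.2}$$

**Proof.** If $v_i$ is the argument of the projection in (4.1), then $y_i+h_i=\pi_i(v_i-\tilde x_i)$. Thus (2.4a) follows from (2.3).

Set $\pi_{i_1+1}=0$, so that $\pi_i-q^2\pi_{i+1}=1$ on $I$. Multiplying

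$$\Delta_i^T(\Delta_i-q\Delta_{i-1})\ge\tfrac12\big(\|\Delta_i\|^2-q^2\|\Delta_{i-1}\|^2\big)$$

by $\pi_i$ and summing gives the first inequality in (4.2).

Next, $\sum_{i\in I}h_i=\sum_{i\in I}(\pi_i-q\pi_{i+1})\Delta_i$. With $k=i_1-i\le\ell-1$,

$$\pi_i-q\pi_{i+1}=\sum_{j=0}^{2k}(-q)^j=\frac{1+q\cdot q^{2k}}{1+q}.$$

This is a convex combination of $1$ and $q^{2k}$, which proves the second inequality. □

**Theorem 4.2.** *For all $m\ge3$, $q>0$ and $\epsilon>0$,*

$$N(m,q,\epsilon)\le\min\{m,\ 2+2\mu\}\,\lceil6/\epsilon\rceil .$$

**Proof.** Take $\ell=m$ if $q\le1$, and $\ell=1+\lfloor1/(2\ln q)\rfloor$ if $q>1$. In both cases $\max\{1,q\}^{2(\ell-1)}<3$, and there are at most $\min\{m,2+2\mu\}$ groups. By Lemma 4.1 and the Cauchy–Schwarz inequality, applying (4.1) to all groups in turn gives (2.4) with $\kappa=1/2$. By Lemma 2.3, $\lceil6/\epsilon\rceil$ updates (2.5) suffice. □

The constant does not deteriorate as $q$ approaches $1$. At $q=1$, which is $\nu=0$ in (1.3), $2\lceil6/\epsilon\rceil$ sweeps still suffice.

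## 5 A restarted version and the order of the complexity

Sections 3 and 4 differ by a logarithm. We now show that, for fixed $\epsilon$, the lower bound is the correct one. The method below uses longer groups and corrects after each of them. It projects the origin onto an outer approximation of the solution set, a device that goes back to Haugazeau [3].

Let $q>1$ and choose

$$\ell=1+\Big\lfloor\frac{\ln(2+\mu)}{8\ln q}\Big\rfloor,\qquad B=(2+\mu)^{1/4}.$$

Then $q^{2(\ell-1)}\le B$, and there are at most $2+8\mu/\ln(2+\mu)$ groups.

**The restarted method.**

**Step 0.** Set $\Omega=\Re^d$ and $z=\hat z=0$. Let $I$ be the first group.

**Step 1.** Carry out (4.1) on $I$ with $y=0$, and put $S=\sum_{i\in I}\|\Delta_i\|$.

**Step 2.** If $S\le|I|\epsilon/2$, *accept* the group. Output $\hat z$ if it is the last one, and otherwise go to Step 1 with the next group.

**Step 3.** If $S>|I|\epsilon/2$, intersect $\Omega$ with $\{x\mid\sum_{i\in I}h_i^T(\tilde x_i-x)\ge0\}$ and set $z=P_\Omega(0)$. If now $\|z-\hat z\|>\epsilon/2$, *restart*: set $\hat z=z$ and let $I$ be the first group. Go to Step 1.

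**Lemma 5.1.** *For $q>1$ and $0<\epsilon\le1$, the restarted method outputs a point with $E(\hat z)\le\epsilon$ after at most*

$$\frac1{\epsilon^2}\Big(16\sqrt{2+\mu}+10+\frac{40\mu}{\ln(2+\mu)}\Big)$$

*sweeps.*

**Proof.** By (2.4a), $z^*\in\Omega$ at all times, so $\|z\|\le1$. Since $\Omega$ only shrinks, (2.3) shows that any value $z$ and any later value $z'$ satisfy

$$\|z'\|^2\ge\|z\|^2+\|z'-z\|^2.\tag{5.1}$$

Hence there are at most $4/\epsilon^2$ restarts, and each group is accepted at most $5/\epsilon^2$ times.

Suppose that Step 3 replaces $z$ by $z^+$. The new inequality and (4.2) give

$$BS\,\|z-z^+\|\ \ge\ \sum_{i\in I}h_i^T(z-z^+)\ \ge\ \sum_{i\in I}h_i^T\Delta_i\ \ge\ \frac{S^2}{2|I|}.$$

Thus $\|z-z^+\|>\epsilon/(4B)$. By (5.1), Step 3 is executed at most $16B^2/\epsilon^2$ times. Adding the two counts gives the bound on the number of sweeps.

In the final pass every group is accepted at a point $z$ with $\|z-\hat z\|\le\epsilon/2$. For its blocks, $\operatorname{dist}(\hat z,Z_i)\le\epsilon/2+\|\Delta_i\|$. Summing over all groups gives $E(\hat z)\le\epsilon$. □

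**Theorem 5.2.** *There are absolute constants $c,C>0$ such that (1.7) holds for all $m\ge3$, $q>0$ and $0<\epsilon\le1/96$. In particular, for fixed $\epsilon\le1/96$ and uniformly in $m$ and $q$,*

$$N(m,q,\epsilon)=\Theta\Big(\min\Big\{m,\ 1+\frac\mu{\ln(2+\mu)}\Big\}\Big).\tag{5.2}$$

**Proof.** The upper bound follows from Theorem 4.2 and Lemma 5.1, because $\sqrt{2+\mu}=O(1+\mu/\ln(2+\mu))$.

Write $N=N(m,q,\epsilon)$. We have $N\ge1$, since no fixed output serves both the instance $Z_i=\{e\}$ and the instance $Z_i=\{-e\}$, where $\|e\|=1$. Corollary 3.4 with $J=0$ gives $N\ge1/(864\epsilon)$. This settles the case $q\le1$.

For $q>1$, inequality (3.9) implies that

$$N\ge\frac m{1728\,\epsilon}\qquad\text{or}\qquad N\ln\frac N\epsilon\ge\frac\mu{5184\,\epsilon}.$$

By Theorem 4.2, $N/\epsilon\le14(1+\mu)/\epsilon^2\le((2+\mu)/\epsilon)^3$. The second alternative therefore gives
$$N\ge\frac{\mu}{15552\,\epsilon\ln((2+\mu)/\epsilon)}.$$
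Together with $N\ge1/(864\epsilon)$, this proves the lower bound in (1.7). For fixed $\epsilon$, both sides of (1.7) have the order (5.2). □

## 6 Sweeps in an arbitrary order

The proof of Lemma 3.2 uses that the sweep runs along the ring (1.5), as it does in [5]. One might try to escape the lower bound by renumbering the blocks. We show that this is not a general remedy.

Split the coordinates of $\Re^d$ into *components* of equal dimension $d'$, one for each cyclic arrangement of $\{1,\dots,m\}$. On each component impose the ring equations of that arrangement. Let $A$ be the resulting matrix.

As before, $A_i^TA_i=2I$, $\|A\|\le2$, and $Ax=0$ if and only if $x_1=\dots=x_m$. So this is again a formulation of (1.4), and (1.3) again says that $q_i<1$. For $i\ne j$, the matrix $D_{ij}=-A_i^TA_j$ is the coordinate projector onto the components in which $i$ and $j$ are neighbors. By (2.1), a sweep in an order $\prec$ has the form

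$$\tilde x_i=P_{Z_i}\Big(u_i+q_i\sum_{j\prec i}D_{ij}\tilde x_j\Big).\tag{6.1}$$

**Theorem 6.1.** *For this matrix, with $H=\beta I$, the following hold.*

1. *If all $q_i=q<1$, then $\lceil3/((1-q)\epsilon)\rceil$ sweeps, in any orders, suffice to find $z$ with $E(z)\le\epsilon$.*
2. *Theorem 3.3, with $d'$ in place of $d$ in (3.2), and Corollary 3.4 remain valid even if the method chooses a new order before every sweep.*

**Proof.** For the first assertion, let $z$ and $y$ with sum zero be given. Start the sweep from $x_i=z$ and a multiplier with $A^T\lambda=(\beta/q)y$. Such a multiplier exists because the range of $A^T$ consists of all tuples with sum zero. Then (2.1) becomes
$$\tilde x_i=P_{Z_i}\Big(z+y_i-q\sum_{j\prec i}D_{ij}\Delta_j\Big).$$
Hence (2.4a) holds with $h_i=\Delta_i-q\sum_{j\prec i}D_{ij}\Delta_j$. Moreover,

$$\sum_i\Delta_i^Th_i=(1-q)\|\Delta\|^2+\frac q2\|A\Delta\|^2,\qquad\sum_ih_i=\sum_j\Big(I-q\sum_{i\succ j}D_{ij}\Big)\Delta_j .$$

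Since $\sum_{i\ne j}D_{ij}=2I$, the matrices in parentheses have norm at most $1$. Thus (2.4) holds with $\kappa=1-q$, and Lemma 2.3 applies.

For the second assertion, use the construction of Section 3, with each direction chosen inside a single component. Take all $e_j$ in one fixed component. Take $g_t$ in the component of an arrangement in which the working blocks are consecutive, in the order in which sweep $t$ visits them.

The span of the directions and of the components of the submitted vectors is invariant under every $D_{ij}$, so it contains all answers. A new direction is orthogonal to this span, and hence to all earlier answers. Lemma 3.1 and the proof of Theorem 3.3 make no other use of the form of the sweep, apart from Lemma 3.2.

In Lemma 3.2, the argument up to (3.6) is unchanged, with the blocks taken in the order $\prec$. By (6.1), $g^Tv_l$ is $q_l$ times the sum of $g^T\tilde x_j$ over the earlier neighbors $j$ of $l$ in the chosen arrangement. By induction, all these numbers are nonnegative. Indeed, a guard block has $g^T\tilde x_l=\min\{1,g^Tv_l\}$, and a working block has $g^T\tilde x_l\ge g^Tv_l$.

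Each working block after the first marked one has the previously visited working block as a neighbor. Thus (3.7) holds along the working blocks in the order of their visits, and at most $L$ of them are marked. □

## 7 Conclusions

The factor $1/2$ in the four requirements of [5] marks a limit of the sweep itself. On the cyclic feasibility model with $H=\beta I$, the critical value $q=1$ is $r=-\frac12\|A_i^THA_i\|$ for the proximal scheme and version B, and $r=\frac12\|A_i^THA_i\|$ for versions A and C. The table lists the worst-case number of sweeps for the best deterministic correction, for $\epsilon\le1/96$ and unrestricted dimension. The symbol $\tilde\Theta$ hides a factor $O(\ln(m/\epsilon))$.

| Parameter | Number of sweeps | Exact order for fixed $\epsilon$ |
|---|---|---|
| $q\le1+O(1/m)$, which includes the range of [5] | $\Theta(1/\epsilon)$ | $1$ |
| $q=1+m^{-\gamma}$, with $0<\gamma<1$ fixed | $\tilde\Theta(m^{1-\gamma}/\epsilon)$ | $m^{1-\gamma}/\ln m$ |
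| fixed $q>1$ | $\tilde\Theta(m/\epsilon)$ | $m/\ln m$ |

Three questions remain. The bounds (1.7) leave a logarithmic gap when $\epsilon$ and $m$ vary together. The construction of Section 3 does not cover randomized corrections. Finally, our instances have $\theta_i=0$, so they say nothing about the additional gradient term in the requirements for versions B and C.
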